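# Optimal control of plasticity with vanishing inertia: resonance and the failure of the quasi-static limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal control of undamped small-strain elastoplasticity with linear kinematic hardening as the density tends to zero. For loads bounded in $H^1$ in time, the states converge strongly along subsequences once their fast elastic oscillation is filtered out, apart from a possible initial layer. The limit is a sweeping process that couples the plastic strain to a vibration amplitude. For a body initially at rest in equilibrium, and objectives depending on the displacement, the plastic strain and the velocity scaled by the square root of the density, we identify the limit of the optimal values and controls. The limit problem has an additional resonant control for each eigenfrequency. For the von Mises condition and zero initial data, the quasi-static problem gives the right value for all such objectives if and only if the loads cannot excite an eigenmode with bounded deviatoric stress. For smooth, clamped, isotropic bodies in two or three dimensions under volume forces, the quasi-static value can be too large by any prescribed factor. This happens already when only the plastic strain is tracked, for a suitable target and small Tikhonov parameter.

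## 1 Introduction

We investigate the limit $\rho\searrow0$ in the optimal control problem

$$
\left\{\;
\begin{aligned}
\min\quad & F_\rho(f)=\Psi(u,\sqrt\rho\,\dot u,z)+\frac\alpha2\|f\|_{\mathfrak X_c}^2,\\
\text{s.t.}\quad & \rho\ddot u-\operatorname{div}\mathbb C(\nabla^su-z)=\iota f,\\
&\dot z\in N_{K(\Omega)}\big(\mathbb C\nabla^su-(\mathbb C+\mathbb B)z\big),\\
&(u,\dot u,z)(0)=(u_0,0,z_0),\qquad f\in\mathfrak X_c .
\end{aligned}\right.\tag{1.1}
$$

Here $u$ is the displacement of a body $\Omega$ of density $\rho$, and $z$ is its plastic strain. The tensors $\mathbb C$ and $\mathbb B$ describe elasticity and hardening, and $N_{K(\Omega)}$ is the normal cone of the set of admissible stresses. The operator $\iota$ converts the control into a volume or surface load. The norm of $\mathfrak X_c$ contains one time derivative. Precise assumptions follow in Sections 2 and 4. After rescaling time, $\rho\searrow0$ is the regime of slow loading.

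For fixed $\rho$ and volume forces, such problems were analyzed by Walther [19]. Most work on the control of time-dependent plasticity sets $\rho=0$ from the start, see [12, 13, 18]. As [19] points out, this rests on the expectation that the two models are close when the motion is slow. Writing $j_\rho$ and $j_{\rm qs}$ for the dynamic and the quasi-static optimal value, one thus expects $j_\rho\to j_{\rm qs}$.

This is false in general. Let $\omega/\sqrt\rho$ be an eigenfrequency of the body. A ripple $\sqrt\rho\,\sin(\omega t/\sqrt\rho)$ on the load tends to zero uniformly and has a bounded $H^1$ norm. By resonance it still creates a vibration of order one, whose stress helps the material to yield. We determine exactly what remains of this mechanism in the limit.

1. **Effective equation (Theorem 3.10).** For loads bounded in $H^1$ and initial states converging in the energy norm, the limit is a sweeping process. Its constraint set consists of the states whose entire free elastic vibration is admissible. The yield set may be any closed convex neighborhood of zero, and the initial state need not be in equilibrium.
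2. **Limit problem (Theorem 4.3).** If the body starts at rest in equilibrium, then $j_\rho$ converges to the value $j_0$ of a control problem for this sweeping process. Along subsequences, almost optimal loads split into a slow part and resonant ripples.
3. **Exact criterion (Theorem 4.5).** For the von Mises condition and zero initial data, $j_0=j_{\rm qs}$ holds for all admissible objectives if and only if no eigenmode with bounded deviatoric stress can be excited.
4. **Size of the error (Theorem 5.1).** Let the body also be smooth, clamped and isotropic, with $d\in\{2,3\}$, and take the control space of [19, Section 5]. For tracking of the plastic strain alone, $j_0/j_{\rm qs}$ is arbitrarily small for suitable targets and small $\alpha$.

The model has no viscosity, and the velocity enters the objective only through $\sqrt\rho\,\dot u$. The second restriction is discussed in Remark 4.4.

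We now relate these results to earlier work. The closest is that of Mielke, Petrov and Martins [14]. They prove convergence to quasi-static plasticity with hardening for a given load and vanishing initial perturbations. Vanishing inertia limits with viscosity, or with a dissipation that acts on the whole velocity, are treated in [7, 8, 16]. These results do not cover resonant loads, which an optimizer is free to choose. In the different setting of debonding, kinetic effects are known to survive slow loading [11]. We know of no previous identification of the limit of (1.1).

The softening of metals under ultrasound was observed in [2], and its explanation by superposition of stresses is classical in engineering [10]. Our effective equation is a rigorous form of that explanation which includes the feedback of plastic flow on the vibration. Its constraint set is in the spirit of dynamic shakedown theory [5].

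Several tools are borrowed. The use of monotone operators goes back to Gröger [9], see also [12, 19]. Filtering by the fast group is the method of Schochet [17]. The filtered solutions come with no uniform bound on their time derivatives, and we use Opial's lemma [15] in its place. Lemma 5.2 is a variant of a result of Baillon and Haraux [1].

Section 2 fixes the setting. Section 3 derives the effective equation, and Section 4 treats the control problem. Section 5 estimates the error of the quasi-static model in two examples.

## 2 Notation and Standing Assumptions

**Notation.** Hilbert spaces are real and separable. We write $L^2(X)$, $H^1(X)$ and $C(X)$ for spaces of $X$-valued functions on $[0,T]$. The complexification $X+iX$ carries the real scalar product of $X\times X$, and linear operators are extended to it complex linearly. The normal cone of a closed convex set $\mathcal C$ is $N_{\mathcal C}$. The deviator of a matrix is $\tau^D$. By $\operatorname{Var}(z;I)$ we mean the total variation of $z$ on an interval $I$ in the norm of $L^1(\Omega)$.

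**Domain and coefficients.** The domain $\Omega\subset\mathbb R^d$ is bounded and Lipschitz, and $\Gamma_D\subset\partial\Omega$ is closed and has positive surface measure. The tensors $\mathbb C,\mathbb B\in\mathcal L(\mathbb R^{d\times d}_s)$ are symmetric and coercive. We put

$$H=L^2(\Omega;\mathbb R^d),\qquad S=L^2(\Omega;\mathbb R^{d\times d}_s),\qquad V=\{u\in H^1(\Omega;\mathbb R^d):u|_{\Gamma_D}=0\},$$

with $(u,\varphi)_V=(\mathbb C\nabla^su,\nabla^s\varphi)_S$. The operator $-\operatorname{div}:S\to V^*$ is the adjoint of $\nabla^s$.

**Yield set.** The set $K\subset\mathbb R^{d\times d}_s$ is closed and convex and contains the ball of radius $\gamma>0$ around zero. We set $K(\Omega)=\{\tau\in S:\tau\in K\text{ a.e.}\}$. Then

$$(\xi,q)_S\ge\gamma\|\xi\|_{L^1}\qquad\text{for }\xi\in N_{K(\Omega)}(q).\tag{2.1}$$

**Loads.** Controls take values in a Hilbert space $X$, and $\iota\in\mathcal L(X;V^*)$ is compact. This includes square integrable volume forces and surface forces. The compact operator $L:X\to V$ is defined by $(Lf,\varphi)_V=\langle\iota f,\varphi\rangle$.

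**Operators.** Let $E=\mathbb C\nabla^s:V\to S$, with Hilbert adjoint $E^*$, and let

$$Q=\mathbb B+\mathbb C-EE^*\in\mathcal L(S).$$

Since $\|E^*z\|_V^2\le(\mathbb Cz,z)_S$, the symmetric operator $Q$ is coercive.

Let $\Lambda$ be the positive self-adjoint operator in $H$ with domain $V$ and $\|\Lambda u\|_H=\|u\|_V$. Its distinct eigenvalues are $0<\omega_1<\omega_2<\dots$. The spectral projections $P_k$ have finite rank and are orthogonal in both $H$ and $V$.

**Monotone evolutions.** We use the following facts from [3, Chapter III]. Let $\mathcal A$ be maximal monotone. For $y(0)\in D(\mathcal A)$ and $g\in W^{1,1}$, the inclusion $\dot y+\mathcal Ay\ni g$ has a unique Lipschitz solution. If $g=0$, then $\dot y$ is bounded on $[0,\infty)$. Two solutions satisfy

$$\|y_1(t)-y_2(t)\|\le\|y_1(0)-y_2(0)\|+\int_0^t\|g_1-g_2\| .\tag{2.2}$$

Extension by continuity defines the *weak solution* for $y(0)\in\overline{D(\mathcal A)}$ and $g\in L^1$. If $\mathcal A=N_{\mathcal C}$ and $g\in L^2$, the weak solution belongs to $H^1$ and solves the inclusion almost everywhere.

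For any $H^1$ curve $y$ in $\mathcal C$, left and right difference quotients show that

$$(\nu(t),\dot y(t))=0\quad\text{a.e., whenever }\nu(t)\in N_{\mathcal C}(y(t))\text{ a.e.}\tag{2.3}$$

Hence $\|\dot y\|\le\|g\|$ a.e. for solutions of $\dot y+N_{\mathcal C}(y)\ni g$.

Finally, *Opial's lemma* [15] states the following. If $\lim\|y_n-h\|$ exists for every $h$ in a nonempty set $\mathcal C$, and all weak cluster points of $(y_n)$ lie in $\mathcal C$, then $(y_n)$ converges weakly. The same holds for a continuous parameter.

## 3 State Equation

We write $\varepsilon=\sqrt\rho$ and consider, for $f\in H^1(X)$ and general initial data,

$$\varepsilon^2\ddot u-\operatorname{div}\mathbb C(\nabla^su-z)=\iota f,\qquad \dot z\in N_{K(\Omega)}(q),\qquad q=Eu-(\mathbb C+\mathbb B)z.\tag{3.1}$$

The quasi-static system is

$$u=Lf+E^*z,\qquad \dot z\in N_{K(\Omega)}(ELf-Qz).\tag{3.2}$$

### 3.1 Definition and Transformation

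**Definition 3.1 (Mean stress and vibration).** With $p=\varepsilon\dot u$, we set $y=(r,w)$, where

$$r=ELf-Qz,\qquad w=u-Lf-E^*z+i\Lambda^{-1}p .$$

The inverse map $\Phi(f,y)=(u,p,z)$ is given by

$$z=Q^{-1}(ELf-r),\qquad u=Lf+E^*z+\operatorname{Re}w,\qquad p=\Lambda\operatorname{Im}w.\tag{3.3}$$

The state space is $\mathcal H=S\times\mathcal V$, where $\mathcal V=V+iV$, with $\|y\|^2=(Q^{-1}r,r)_S+\|w\|_{\mathcal V}^2$. We further define

$$By=r+E\operatorname{Re}w,\qquad Gf=(ELf,-Lf),\qquad \mathcal K=\{y\in\mathcal H:By\in K(\Omega)\}.$$

The operator $\mathcal Jy=(0,i\Lambda w)$, defined when $\Lambda w\in\mathcal V$, is skew-adjoint. It gives rise to the isometries $\mathcal U(s)y=(r,e^{-is\Lambda}w)$.

**Lemma 3.2 (Transformation).** The solutions $u\in H^1(V)\cap H^2(H)$, $z\in H^1(S)$ of (3.1) correspond to the solutions $y\in H^1(\mathcal H)$ of

$$\dot y+\varepsilon^{-1}\mathcal Jy+N_{\mathcal K}(y)\ni G\dot f.\tag{3.4}$$

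The normal vector in (3.4) is $B^*\dot z$. The operator $\mathcal A=\mathcal J+N_{\mathcal K}$ is maximal monotone, and $\overline{D(\mathcal A)}=\mathcal K$.

*Proof.* We have $q=By$, and the momentum balance reads $\varepsilon\dot p=-\Lambda^2\operatorname{Re}w$. Together with $p=\varepsilon\dot u$ and the definition of $r$, this amounts to

$$\dot r+Q\dot z=EL\dot f,\qquad \dot w+i\varepsilon^{-1}\Lambda w+E^*\dot z=-L\dot f.\tag{3.5}$$

Moreover $B^*\xi=(Q\xi,E^*\xi)$. Since $B$ is onto, $N_{\mathcal K}(y)=B^*N_{K(\Omega)}(By)$. This proves the correspondence.

The operator $\mathcal A$ is monotone. Let $\pi_K$ be the projection onto $K(\Omega)$ in the scalar product $(Q^{-1}\cdot,\cdot)_S$. The map $\Xi=Q^{-1}(I-\pi_K)$ is monotone and Lipschitz on $S$. The inclusion $y+\mathcal Ay\ni(h_1,h_2)$ is equivalent to

$$w+i\Lambda w+E^*\Xi(h_1+E\operatorname{Re}w)=h_2,\qquad r=h_1-Q\,\Xi(h_1+E\operatorname{Re}w).$$

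The first equation is solvable, because a Lipschitz monotone perturbation of $i\Lambda$ is maximal monotone. For the last claim, approximate $w$ by finite sums of eigenfunctions and adjust $r$ so that $By$ is unchanged. ∎

Since $N_{\mathcal K}(y)$ is a cone, the operator in (3.4) is $\varepsilon^{-1}\mathcal A$.

**Definition 3.3 (Solution).** For $y(0)\in\mathcal K$ and $f\in H^1(X)$, the solution of (3.1) is $\Phi(f,y)$, where $y\in C(\mathcal H)$ is the weak solution of (3.4).

By Lemma 3.2, this agrees with the solution in [19] for the data considered there.

We next describe the free elastic motion. Let $\mathbb G$ be the closure of $\{(e^{-is\omega_k})_k:s\in\mathbb R\}$ in the countable product of unit circles. It is a compact metrizable group and acts isometrically on $\mathcal H$ by

$$cy=\Big(r,\sum_kc_kP_kw\Big).$$

If $c_n\to c$, then $y_n\to y$ implies $c_ny_n\to cy$, and $y_n\rightharpoonup y$ implies $c_ny_n\rightharpoonup cy$. A closed subsemigroup of a compact group is a group, so the elements with $s\ge0$ are already dense in $\mathbb G$.

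**Definition 3.4 (Shakedown set).** We set

$$\mathcal K_\infty=\{y\in\mathcal H:\mathcal U(s)y\in\mathcal K\text{ for all }s\ge0\}=\{y\in\mathcal H:cy\in\mathcal K\text{ for all }c\in\mathbb G\}.$$

This set is closed, convex and $\mathbb G$-invariant, and it contains $K(\Omega)\times\{0\}$. Averaging $B\mathcal U(s)y$ over $s$ gives

$$(r,w)\in\mathcal K_\infty\quad\Longrightarrow\quad r\in K(\Omega).\tag{3.6}$$

For a real eigenfunction $\phi$, the pair $(r,\phi)$ lies in $\mathcal K_\infty$ exactly when $r\pm E\phi\in K(\Omega)$. A vibration thus shrinks the yield set available to the mean stress $r$.

**Lemma 3.5 (A priori estimates).** Let $y$ be a weak solution of (3.4).

(i) With $M=\|y(0)\|+\|G\dot f\|_{L^1(\mathcal H)}$, we have $\|y\|_{C(\mathcal H)}\le M$ and $\gamma\operatorname{Var}(z;[0,T])\le M^2$.

(ii) For $\theta\in\mathbb R$, put $\tilde y(t)=\mathcal U(\theta-t/\varepsilon)y(t)$ and $\tilde g(t)=\mathcal U(\theta-t/\varepsilon)G\dot f(t)$. If $h\in H^1(\mathcal H)$ takes values in $\mathcal K_\infty$, then for $t_0\le t$

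$$\tfrac12\|\tilde y(t)-h(t)\|^2\le\tfrac12\|\tilde y(t_0)-h(t_0)\|^2+\int_{t_0}^t(\tilde g-\dot h,\tilde y-h).\tag{3.7}$$

(iii) Put $m(\sigma)=(Gf-B^*z)(t+\varepsilon\sigma)-(Gf-B^*z)(t)$. For $h\in D(\mathcal J)$ and $0\le\varepsilon s\le T-t$,

$$\big(y(t+\varepsilon s)-\mathcal U(s)y(t),h\big)=(m(s),h)+\int_0^s\big(m(\sigma),\mathcal U(\sigma-s)\mathcal Jh\big)\,d\sigma.$$

*Proof.* All statements pass to the limit under approximation of the data, so we may assume that $y$ is Lipschitz.

The first bound in (i) is (2.2). The second follows by testing (3.4) with $y$ and using (2.1).

For (ii), note that $\dot{\tilde y}=\tilde g-\mathcal U(\theta-t/\varepsilon)B^*\dot z$. Since $\mathcal U(t/\varepsilon-\theta)h\in\mathcal K$, we have $(B^*\dot z,y-\mathcal U(t/\varepsilon-\theta)h)\ge0$.

For (iii), the function $\sigma\mapsto(y(t+\varepsilon\sigma),\mathcal U(\sigma-s)h)$ has the derivative $(m'(\sigma),\mathcal U(\sigma-s)h)$. Integrate by parts. ∎

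**Lemma 3.6 (Cluster points).** Let $y_n$ be uniformly bounded weak solutions of (3.4) for parameters $\varepsilon_n$ and loads $f_n$. Let $t_n$ be times such that, for every $s>0$, the interval $I_n=[t_n,t_n+\varepsilon_ns]$ eventually lies in the interval of existence and

$$\|\dot f_n\|_{L^1(I_n;X)}+\operatorname{Var}(z_n;I_n)\to0 .$$

Then, for arbitrary $c_n\in\mathbb G$, every weak cluster point of $c_ny_n(t_n)$ lies in $\mathcal K_\infty$.

*Proof.* Passing to a subsequence, we may assume $c_n\to c$ and $y_n(t_n)\rightharpoonup\hat y$. For fixed $\sigma$, the increments $z_n(t_n+\varepsilon_n\sigma)-z_n(t_n)$ are bounded in $S$ and tend to zero in $L^1$. Hence they tend to zero weakly in $S$.

Lemma 3.5(iii), dominated convergence and the density of $D(\mathcal J)$ now give $y_n(t_n+\varepsilon_ns)\rightharpoonup\mathcal U(s)\hat y$. As $\mathcal K$ is weakly closed, $\mathcal U(s)\hat y\in\mathcal K$ for all $s\ge0$. Thus $\hat y$ and $c\hat y$ lie in $\mathcal K_\infty$. ∎

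### 3.2 Free Vibrations

Let $\mathcal T(s)y_0$ be the weak solution of $\dot y+\mathcal Ay\ni0$ with $y(0)=y_0$. The following result describes the initial layer. For contraction semigroups with precompact orbits, results of this type go back to [6]. Here the compactness of the plastic strain has to be proved.

**Proposition 3.7 (Shakedown of free vibrations).** For every $y_0\in\mathcal K$, the limit

$$\mathcal Wy_0=\lim_{s\to\infty}\mathcal U(-s)\mathcal T(s)y_0$$

exists in the norm of $\mathcal H$. The map $\mathcal W$ is a nonexpansive retraction of $\mathcal K$ onto $\mathcal K_\infty$.

*Proof.* The maps $\mathcal U(-s)\mathcal T(s)$ are nonexpansive and fix $\mathcal K_\infty$ pointwise. It therefore suffices to prove convergence to a point of $\mathcal K_\infty$ for $y_0\in D(\mathcal A)$.

Let $y=(r,w)=\mathcal T(\cdot)y_0$, $z=-Q^{-1}r$ and $\tilde y(s)=\mathcal U(-s)y(s)$. By Lemma 3.5, $\operatorname{Var}(z;[0,\infty))$ is finite, and $\|\tilde y(s)-h\|$ is nonincreasing for $h\in\mathcal K_\infty$. Lemma 3.6 with $\varepsilon_n=1$ and Opial's lemma show that $\tilde y(s)$ converges weakly to a point of $\mathcal K_\infty$. In particular, $z(s)$ converges weakly.

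Since $\dot y$ is bounded, (3.5) shows that $\Lambda w(s)$ is bounded in $\mathcal V$. Hence $w(s)$ and $e^{is\Lambda}w(s)$ stay in a compact subset of $\mathcal V$. Consequently $e^{is\Lambda}w(s)$ converges strongly, and $\|w(s)\|$ converges.

For $s<t$, integrate the inequality $(\dot z(\sigma),q(\sigma)-q(s))_S\ge0$ over $\sigma\in[s,t]$. By (3.5), $(\dot z,E\operatorname{Re}w)_S=-\frac12\frac{d}{d\sigma}\|w\|^2$. With $\Delta z=z(t)-z(s)$, we obtain

$$\tfrac12(Q\Delta z,\Delta z)_S\le\tfrac12\|w(s)\|^2-\tfrac12\|w(t)\|^2-(\Delta z,E\operatorname{Re}w(s))_S .$$

As $s,t\to\infty$, we have $\Delta z\rightharpoonup0$, while $E\operatorname{Re}w(s)$ stays in a compact set. The right side therefore tends to zero, and $z(s)$ converges strongly. ∎

### 3.3 Convergence Results

Fix $\varepsilon_n\searrow0$ and real phases $\theta_n$, and let $s_n(t)=t/\varepsilon_n-\theta_n$.

**Definition 3.8 (Resonant profile).** We write $f_n\rightsquigarrow(f,b)$, with $b=(b_k)_{k\in\mathbb N}$, if

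$$f_n\rightharpoonup f\ \text{ in }H^1(X),\qquad e^{i\omega_ks_n}\dot f_n\rightharpoonup b_k\ \text{ in }L^2(X+iX)\text{ for every }k.$$

Every bounded sequence in $H^1(X)$ has a subsequence with such a limit. Let $\mathfrak B=L^2(\ell^2(X+iX))$.

**Lemma 3.9 (Cost of a profile).** Let $f_n\rightsquigarrow(f,b)$ and set

$$e_{n,m}=\dot f+2\sum_{k\le m}\operatorname{Re}\big(b_ke^{-i\omega_ks_n}\big).$$

For fixed $m$ and $n\to\infty$, with $L^2$ norms in time,

$$\|\dot f_n-e_{n,m}\|^2=\|\dot f_n\|^2-\|\dot f\|^2-2\sum_{k\le m}\|b_k\|^2+o(1).\tag{3.8}$$

In particular, $b\in\mathfrak B$ and $\|\dot f\|^2+2\|b\|_{\mathfrak B}^2\le\liminf\|\dot f_n\|^2$.

*Proof.* By definition, $(\dot f_n,e_{n,m})\to\|\dot f\|^2+2\sum_{k\le m}\|b_k\|^2$. The $\omega_k$ are positive and distinct, so $\|e_{n,m}\|^2$ has the same limit by the Riemann–Lebesgue lemma. ∎

The operator $\mathcal Mb=\sum_kP_kLb_k$ is bounded from $\ell^2(X+iX)$ to $\mathcal V$, since its summands are orthogonal. The *effective equation* is

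$$\dot y+N_{\mathcal K_\infty}(y)\ni(EL\dot f,-\mathcal Mb).\tag{3.9}$$

With $z$ as in (3.3), it says that $(r,w)\in\mathcal K_\infty$ and

$$(\dot z,\hat r-r)_S-(\dot w+\mathcal Mb,\hat w-w)_{\mathcal V}\le0\qquad\text{for all }(\hat r,\hat w)\in\mathcal K_\infty.\tag{3.10}$$

If $b=0$ and $w(0)=0$, then by (3.6) its solution is the quasi-static solution (3.2) together with $w=0$.

**Theorem 3.10 (Effective equation).** Let $f_n\rightsquigarrow(f,b)$, and let $y_n$ be weak solutions of (3.4) for $\varepsilon_n$ and $f_n$ with $y_n(0)\to y_0$. Assume that $\mathcal U(\theta_n)\mathcal Wy_0$ converges to some $y_+$, as is the case for $\theta_n=0$. Let $y$ solve (3.9) with $y(0)=y_+$. Then

$$\sup_{t\in[\tau,T]}\|y_n(t)-\mathcal U(s_n(t))y(t)\|\to0\qquad\text{for every }\tau\in(0,T).$$

If $y_0\in\mathcal K_\infty$, this also holds for $\tau=0$. In particular, uniformly on the same intervals,

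$$z_n\to z\ \text{ in }S,\qquad u_n-Lf-E^*z-\operatorname{Re}(e^{-is_n\Lambda}w)\to0\ \text{ in }V.$$

*Proof.* The limit is prescribed, so it suffices to prove the claim along a subsequence of any given subsequence. Put

$$\tilde y_n=\mathcal U(-s_n)y_n,\qquad\tilde g_n=\mathcal U(-s_n)G\dot f_n,\qquad g=(EL\dot f,-\mathcal Mb).$$

The sequence $\tilde g_n$ is bounded in $L^2(\mathcal H)$. Applying $P_k$ to its second component shows that $\tilde g_n\rightharpoonup g$.

*Step 1: pointwise weak convergence.* By Lemma 3.5(i), the functions $\tilde y_n$ and $\mu_n(t)=\operatorname{Var}(z_n;[0,t])$ are uniformly bounded. For $h\in\mathcal K_\infty$, (3.7) shows that

$$t\mapsto\tfrac12\|\tilde y_n(t)-h\|^2-\int_0^t(\tilde g_n,\tilde y_n-h)$$

is nonincreasing. Hence $\|\tilde y_n-h\|^2$ has uniformly bounded variation.

Apply Helly's theorem and a diagonal argument over a countable dense subset of $\mathcal K_\infty$. Along a subsequence, $\mu_n$ converges pointwise to a monotone function $\mu$, and $\lim\|\tilde y_n(t)-h\|$ exists for all $t\in[0,T]$ and all $h\in\mathcal K_\infty$.

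Let $t<T$ be a continuity point of $\mu$. For every $s>0$,

$$\mu_n(t+\varepsilon_ns)-\mu_n(t)\to0,\qquad\int_t^{t+\varepsilon_ns}\|\dot f_n\|_X\le C\sqrt{\varepsilon_ns}.$$

Lemma 3.6 and Opial's lemma yield

$$\tilde y_n(t)\rightharpoonup\hat y(t)\in\mathcal K_\infty.\tag{3.11}$$

This holds for all but countably many $t$, and $\hat y$ is bounded and measurable.

*Step 2: comparison with $y$.* We use (3.7) with $h=y$ and split the integrand:

$$(\tilde g_n-\dot y,\tilde y_n-y)=(\tilde g_n-\dot y,\tilde y_n-\hat y)+(\tilde g_n-g,\hat y-y)+(g-\dot y,\hat y-y).$$

The third term is nonpositive by (3.9) and (3.11). The primitives of the second term tend to zero pointwise and are equicontinuous, so they tend to zero uniformly.

The first term tends to zero in $L^1(0,T)$. For its part containing $\dot y$, this is dominated convergence. For the other part we write

$$(\tilde g_n,\tilde y_n-\hat y)=\big(\dot f_n,\,G^*\mathcal U(s_n)(\tilde y_n-\hat y)\big)_X .$$

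By (3.11) and the compactness of $\mathbb G$, we have $\mathcal U(s_n(t))(\tilde y_n(t)-\hat y(t))\rightharpoonup0$ for almost every $t$. Since $G^*$ is compact, the second factor tends to zero pointwise, and thus in $L^2(X)$.

Altogether there are numbers $\eta_n\to0$ with

$$\|\tilde y_n(t)-y(t)\|^2\le\|\tilde y_n(t_0)-y(t_0)\|^2+\eta_n\qquad\text{for all }0\le t_0\le t\le T.\tag{3.12}$$

*Step 3: the initial layer.* If $y_0\in\mathcal K_\infty$, then $\tilde y_n(0)\to y_+$, and we take $t_0=0$. In general we take $t_0=\varepsilon_ns$ with $s$ fixed. By (2.2), $y_n(\varepsilon_ns)\to\mathcal T(s)y_0$. Therefore

$$\limsup_{n\to\infty}\|\tilde y_n(\varepsilon_ns)-y(\varepsilon_ns)\|\le\|\mathcal U(-s)\mathcal T(s)y_0-\mathcal Wy_0\|.$$

We insert this in (3.12) and let $s\to\infty$, using Proposition 3.7.

The last assertion follows from (3.3), since $Lf_n\to Lf$ in $C(V)$ by the Arzelà–Ascoli theorem. ∎

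**Remark 3.11 (One time derivative is critical).** If $(f_n)$ converges strongly in $H^1(X)$, or is bounded in $H^{1+\sigma}(X)$ for some $\sigma>0$, then $(\dot f_n,\xi)_X$ is precompact in $L^2(0,T)$ for every $\xi\in X$. Hence $b=0$. For initial data with $w(0)=0$, we recover the quasi-static limit, as in [14].

## 4 Optimal Control

**Assumption 4.1 (Standing assumptions for Sections 4 and 5).**

(i) The body starts at rest in equilibrium: $u_0=E^*z_0$ and $-Qz_0\in K(\Omega)$.

(ii) $Y$ is a dense subspace of $X$ with a Hilbert seminorm $|\cdot|_Y$ such that $(\|\cdot\|_X^2+|\cdot|_Y^2)^{1/2}$ is complete. The control space is

$$\mathfrak X_c=\{f\in H^1(X)\cap L^2(Y):f(0)=0\},\qquad\|f\|_{\mathfrak X_c}^2=\int_0^T\|\dot f\|_X^2+|f|_Y^2\,dt,$$

or its subspace defined by $f(T)=0$.

(iii) The objective is

$$\Psi(u,p,z)=\int_0^T\psi(t,u,p,z)\,dt+\psi_T(u(T),p(T),z(T)).$$

The functions $\psi(t,\cdot)$ and $\psi_T$ are nonnegative and continuous on $V\times H\times S$. Moreover, $\psi$ is measurable in $t$ and is bounded on each ball by an integrable function of $t$.

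The initial state is then $y_0=(-Qz_0,0)$. It lies in $\mathcal K_\infty$ and is fixed by $\mathbb G$. We choose $\theta_n=T/\varepsilon_n$, so that $s_n(T)=0$ and $y_+=y_0$.

### 4.1 Convergence of Optimal Controls

For $(f,b)\in\mathfrak X_c\times\mathfrak B$, let $y$ solve (3.9) with $y(0)=y_0$. With $dc$ the Haar probability measure on $\mathbb G$, define

$$\Psi_0(f,b)=\int_0^T\!\!\int_{\mathbb G}\psi\big(t,\Phi(f(t),c\,y(t))\big)\,dc\,dt+\psi_T\big(\Phi(f(T),y(T))\big).$$

The *limit problem* is

$$\min_{(f,b)\in\mathfrak X_c\times\mathfrak B}\quad F_0(f,b)=\Psi_0(f,b)+\frac\alpha2\|f\|_{\mathfrak X_c}^2+\alpha\|b\|_{\mathfrak B}^2.\tag{4.1}$$

Its restriction to $b=0$ is the quasi-static control problem. We put

$$j_\rho=\inf F_\rho,\qquad j_0=\inf F_0,\qquad j_{\rm qs}=\inf F_0(\cdot,0).$$

**Lemma 4.2 (Convergence of the objective).** If $f_n,f\in\mathfrak X_c$ and $f_n\rightsquigarrow(f,b)$, then $\Psi(u_n,\varepsilon_n\dot u_n,z_n)\to\Psi_0(f,b)$.

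*Proof.* The terminal terms converge by Theorem 3.10, since $s_n(T)=0$.

Let $c_n(t)=(e^{-i\omega_ks_n(t)})_k$ and $h(t,c)=\psi(t,\Phi(f(t),cy(t)))$. For fixed $t$, the points $\Phi(f(t),cy(t))$ form a compact set. Theorem 3.10, the continuity of $\psi(t,\cdot)$ and dominated convergence show that the running cost equals $\int_0^Th(t,c_n(t))\,dt+o(1)$. Since $h\in L^1(0,T;C(\mathbb G))$, it remains to show

$$\int_0^Th(t,c_n(t))\,dt\to\int_0^T\!\!\int_{\mathbb G}h(t,c)\,dc\,dt$$

for every $h$ in that space.

By the Stone–Weierstrass theorem, it suffices to take $h(t,c)=\varphi(t)\prod_kc_k^{m_k}$ with finitely many nonzero integers $m_k$. If $\sum m_k\omega_k=0$, the product equals one on $\mathbb G$. Otherwise it is a nontrivial character and has integral zero, while the left side tends to zero by the Riemann–Lebesgue lemma. ∎

**Theorem 4.3 (Limit of the control problem).** Problem (4.1) has a solution, and

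$$\lim_{\rho\searrow0}j_\rho=j_0\le j_{\rm qs}.$$

Let $\rho_n=\varepsilon_n^2\searrow0$ and $F_{\rho_n}(f_n)-j_{\rho_n}\to0$. Then $(f_n)$ is bounded in $\mathfrak X_c$. Along every subsequence with $f_n\rightsquigarrow(f,b)$, the pair $(f,b)$ solves (4.1), the states converge as in Theorem 3.10 with $\tau=0$, and

$$\lim_{m\to\infty}\limsup_{n\to\infty}\Big\|\dot f_n-\dot f-2\sum_{k\le m}\operatorname{Re}\big(b_ke^{-i\omega_ks_n}\big)\Big\|_{L^2(X)}=0.\tag{4.2}$$

*Proof.* *Upper bound.* Let $f\in\mathfrak X_c$, and let $b$ have finitely many nonzero components, all in $C_c^\infty((0,T);Y+iY)$. Define

$$\bar f_n=f+2\varepsilon_n\sum_k\omega_k^{-1}\operatorname{Re}\big(i\,b_ke^{-i\omega_ks_n}\big)\in\mathfrak X_c .$$

Then $\bar f_n\to f$ in $L^2(Y)$, and

$$\dot{\bar f}_n=\dot f+2\sum_k\operatorname{Re}(b_ke^{-i\omega_ks_n})+O(\varepsilon_n).$$

Hence $\bar f_n\rightsquigarrow(f,b)$ and $\|\bar f_n\|_{\mathfrak X_c}^2\to\|f\|_{\mathfrak X_c}^2+2\|b\|_{\mathfrak B}^2$. Lemma 4.2 gives $F_{\rho_n}(\bar f_n)\to F_0(f,b)$. Such $b$ are dense in $\mathfrak B$, and $F_0$ is continuous by (2.2) and dominated convergence. Thus $\limsup j_{\rho_n}\le j_0$.

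*Lower bound.* The upper bound and $\Psi\ge0$ show that $(f_n)$ is bounded. If $f_n\rightsquigarrow(f,b)$ along a subsequence, then also $f_n\rightharpoonup f$ in $\mathfrak X_c$. By Lemmas 3.9 and 4.2,

$$j_0\le F_0(f,b)\le\liminf F_{\rho_n}(f_n)\le\limsup F_{\rho_n}(f_n)\le j_0.$$

Hence $(f,b)$ is optimal. Every subsequence contains such a subsequence, so $j_{\rho_n}\to j_0$. Equality throughout forces $\|\dot f_n\|^2\to\|\dot f\|^2+2\|b\|_{\mathfrak B}^2$, and (3.8) gives (4.2). ∎

For a fixed load, Lemma 4.2 gives $F_\rho(f)\to F_0(f,0)\ge j_{\rm qs}$. Whenever $j_0<j_{\rm qs}$, a control computed from the quasi-static model therefore stays suboptimal by at least $j_{\rm qs}-j_0$ in the limit.

**Remark 4.4 (Tracking the unscaled velocity).** Lemma 4.2 with $\psi=\|p\|_H^2$ gives $\|\varepsilon_n\dot u_n\|_{L^2(H)}^2\to\frac12\|w\|_{L^2(\mathcal V)}^2$. If $\dot u_n$ is bounded in $L^2(H)$, then $w=0$, and (3.10) with $\hat w=0$ reduces to (3.2). An objective that tracks $\dot u$ itself with a fixed weight, such as the full tracking functional in [19, Section 5], thus excludes vibrations in the limit.

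### 4.2 Validity of the Quasi-Static Problem

In this subsection, $d\ge2$, $z_0=0$ and $K=\{\tau:|\tau^D|\le\gamma\}$. Let

$$Z_k=\{\phi\in P_kV:(E\phi)^D\in L^\infty\}.$$

We call the elements of $Z_k$ *bounded modes*. A mode $\phi$ is *excitable* if $L^*\phi\ne0$, that is, if $\langle\iota f,\phi\rangle\neq0$ for some $f\in X$.

**Theorem 4.5 (Criterion for the quasi-static limit).**

(i) If no bounded mode is excitable, then the solution of (3.9) with $y(0)=0$ is the quasi-static one for every $b$. Hence $j_\rho\to j_{\rm qs}$ for all $\Psi$ and $\alpha$.

(ii) If some bounded mode is excitable, then for every $\alpha>0$ there is $u_d\in V$ such that $\lim_{\rho\searrow0}j_\rho<j_{\rm qs}$ for $\Psi=\frac12\|u(T)-u_d\|_V^2$.

*Proof.* Let $\hat y=(\hat r,\hat w)\in\mathcal K_\infty$ and $\theta\in\mathbb R$. The mean value over $s$ of $2\cos(\omega_ks+\theta)B\mathcal U(s)\hat y$ is $E\operatorname{Re}(e^{i\theta}P_k\hat w)$. The deviator of this field is therefore bounded by $2\gamma$, and

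$$P_k\hat w\in Z_k+iZ_k\qquad\text{for all }(\hat r,\hat w)\in\mathcal K_\infty.\tag{4.3}$$

(i) By (4.3), $(\mathcal Mb,\hat w)=\sum_k(b_k,L^*P_k\hat w)=0$ on $\mathcal K_\infty$. Thus $b$ drops out of (3.10), and $b=0$ is optimal.

(ii) Let $\pi_k$ be the orthogonal projection of $V$ onto $Z_k$. For some $k$, the symmetric nonnegative operator $\pi_kLL^*$ on $Z_k$ has an eigenvalue $\nu>0$ with a unit eigenvector $\phi$. Then $\xi=L^*\phi/\nu$ satisfies $\pi_kL\xi=\phi$.

We take $u_d=\delta\phi$ and let $\delta\searrow0$. Let $f_*$ attain

$$m_*=\min_{f\in\mathfrak X_c}\ \tfrac12\|Lf(T)-\phi\|_V^2+\tfrac\alpha2\|f\|_{\mathfrak X_c}^2>0.$$

*The quasi-static value.* Let $\delta f_\delta$ be optimal up to $o(\delta^2)$, with state $(u_\delta,z_\delta)$. Comparison with the zero load shows that $f_\delta$ is bounded. By (2.3), $\|z_\delta\|_{H^1(S)}\le C\delta$. Then (2.1) gives $\|z_\delta(T)\|_{L^1}\le C\delta^2$. Hence $z_\delta(T)/\delta\rightharpoonup0$ in $S$.

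Along a subsequence with $f_\delta\rightharpoonup f$, we obtain $u_\delta(T)/\delta\rightharpoonup Lf(T)$ in $V$. Consequently $\liminf\delta^{-2}j_{\rm qs}\ge m_*$.

*The limit value.* Fix $\beta\in(0,1)$. Use $f=\delta(1-\beta)f_*$ and $b_k=-\delta\beta\xi/T$, with all other components of $b$ equal to zero. By (4.3), we may replace $-\mathcal Mb$ in (3.10) by $\delta\beta\phi/T$. The right side of (3.9) then becomes $\delta\dot h$, where

$$h(t)=\big((1-\beta)ELf_*(t),\ \beta t\phi/T\big).$$

Given $\eta>0$, approximate the first component of $h$ to obtain $h_\eta\in H^1(\mathcal H)$ with $h_\eta(0)=0$ and $\|\dot h_\eta-\dot h\|_{L^1(\mathcal H)}\le\eta$, such that the first component of $h_\eta$ is bounded on $[0,T]\times\Omega$. For small $\delta$, the curve $\delta h_\eta$ stays in $\mathcal K_\infty$. It is therefore the solution for the right side $\delta\dot h_\eta$.

By (2.2), $\|y/\delta-h\|_{C(\mathcal H)}\le2\eta$. Thus $y/\delta\to h$, which gives $u(T)/\delta\to(1-\beta)Lf_*(T)+\beta\phi$. We conclude that

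$$\limsup_{\delta\searrow0}\delta^{-2}j_0\le(1-\beta)^2m_*+\alpha\beta^2\|\xi\|_X^2/T .$$

For small $\beta$ the right side is less than $m_*$. Theorem 4.3 completes the proof. ∎

## 5 Examples

The objective in Theorem 4.5(ii) sees the vibration directly. We now show that a gap also occurs for objectives that see only the plastic strain, and that it can be arbitrarily large.

### 5.1 Volume Forces

Let $d\in\{2,3\}$, let $\Omega$ be of class $C^\infty$, and let $\Gamma_D=\partial\Omega$. Assume that $\mathbb C$ is isotropic, $K=\{\tau:|\tau^D|\le\gamma\}$ and $z_0=0$. We use volume forces, $X=H$, with the control space of [19, Section 5]:

$$Y=H^1(\Omega;\mathbb R^d),\qquad|f|_Y=\|\nabla f\|_{L^2},\qquad f(0)=f(T)=0.$$

The objective is

$$\Psi=\tfrac12\|z-z_d\|_{L^2(S)}^2 .$$

For each $\rho>0$, this is an instance of the problem studied in [19].

**Theorem 5.1 (Arbitrarily large gap).** In this setting, for every $\kappa>0$ there are $z_d\in H^1(S)$ and $\alpha_0>0$ such that

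$$j_{\rm qs}>0\qquad\text{and}\qquad\lim_{\rho\searrow0}j_\rho\le\kappa\,j_{\rm qs}\qquad\text{for all }\alpha\in(0,\alpha_0).$$

The idea is to sustain a vibration whose stress almost fills the yield set near one point. A slow cyclic load of small amplitude $\delta$ then produces cyclic plastic flow. We show that reproducing one such cycle quasi-statically requires a load variation of at least $c\sqrt\delta$.

We first collect some properties of the setting. Here $L=\Lambda^{-2}$ commutes with every $P_k$. For $a\in H+iH$, the choice $b_k=P_ka$ therefore gives

$$\mathcal Mb=La,\qquad\|b\|_{\ell^2}=\|a\|.\tag{5.1}$$

By elliptic regularity, the eigenfunctions are smooth on $\overline\Omega$, and $L$ maps $H$ boundedly into $H^2(\Omega;\mathbb R^d)$. As $d\le3$,

$$\|ELf\|_{L^6}\le C\|f\|_H.\tag{5.2}$$

For $\varphi\in V$, integration by parts gives

$$\|(\nabla^s\varphi)^D\|^2=\tfrac12\|\nabla\varphi\|^2+\big(\tfrac12-\tfrac1d\big)\|\operatorname{div}\varphi\|^2.$$

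By isotropy, it follows that

$$\|\varphi\|_V\le C\|(E\varphi)^D\|_S.\tag{5.3}$$

Finally, $\mathcal K_\infty$ is invariant under adding a scalar field times the identity matrix to $r$. Hence $\dot z$ in (3.10) is trace free.

**Lemma 5.2 (Periodic regime).** Let $f$ be smooth and $2\pi$-periodic with $f(0)=0$, and let $b$ be constant in time. Then (3.9) has a $2\pi$-periodic solution $y_*$. The solution $y$ on $[0,\infty)$ with $y(0)=0$ satisfies

$$\dot y(\cdot+2\pi n)\to\dot y_*\qquad\text{in }L^2(0,2\pi;\mathcal H).$$

*Proof.* The set $\mathcal C=\{(r,w)\in\mathcal K_\infty:\operatorname{tr}Q^{-1}r=0\}$ is closed and convex, contains zero, and is invariant under the period map.

It is also bounded. By (3.6), $|r^D|\le\gamma$, so $(Q^{-1}r,r)_S=(Q^{-1}r,r^D)_S\le C\|r\|_S$. Moreover $|(E\operatorname{Re}e^{-is\Lambda}w)^D|\le2\gamma$. Thus (5.3) bounds $\|\operatorname{Re}e^{-is\Lambda}w\|_V^2$, whose mean value over $s$ is $\frac12\|w\|^2$.

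A nonexpansive self-map of a nonempty bounded closed convex set in a Hilbert space has a fixed point [4]. This gives $y_*$.

Let $g$ be the right side of (3.9), and put $y_n=y(\cdot+2\pi n)$, $\nu_n=g-\dot y_n$ and $\nu_*=g-\dot y_*$. Then

$$-\tfrac12\tfrac d{dt}\|y_n-y_*\|^2=(\nu_n,y_n-y_*)+(\nu_*,y_*-y_n).$$

Both terms on the right are nonnegative. Summing over $n$ shows that their integrals over $(0,2\pi)$ tend to zero.

Every subsequence contains a subsequence with $y_n\rightharpoonup\bar y$ in $H^1(0,2\pi;\mathcal H)$. The curve $\bar y$ takes values in $\mathcal K_\infty$. Put $\bar\nu=g-\dot{\bar y}$. For every square integrable $h$ with values in $\mathcal K_\infty$, we obtain

$$\int(\bar\nu,h-y_*)=\lim\int(\nu_n,h-y_n)\le0,\qquad\int(\nu_*,h-\bar y)=\int(\nu_*,h-y_*)\le0.$$

Thus $\bar\nu\in N_{\mathcal K_\infty}(y_*)$ and $\nu_*\in N_{\mathcal K_\infty}(\bar y)$ almost everywhere. Repeated use of (2.3) gives

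$$\int\|\dot y_n-\dot y_*\|^2=\int(\nu_*,\dot y_n)+(\nu_n,\dot y_*)\ \longrightarrow\ \int(\nu_*,\dot{\bar y})+(\bar\nu,\dot y_*)=0.\qquad∎$$

In the rest of this subsection, $c,C>0$ do not depend on $\delta$.

**Lemma 5.3 (Cyclic flow under small controls).** For all small $\delta>0$ there are controls as in Lemma 5.2 with

$$\|\dot f(t)\|_H+|f(t)|_Y+\|b\|_{\ell^2}\le C\delta$$

such that $\mathcal D=\int_0^{2\pi}\|\dot z_*\|_{L^1}\,dt$ satisfies

$$\mathcal D\ge c\,\delta^4,\qquad\int_0^{2\pi}\|\dot z_*\|_S^2\,dt\le C\delta\mathcal D .$$

*Proof.* *Step 1: the controls.* Take a real eigenfunction $\phi$ with frequency $\omega$. By (5.3), we may scale it so that $\max_{\overline\Omega}|(E\phi)^D|=\gamma$. Then $(0,\phi)\in\mathcal K_\infty$. Let $x_*$ be a maximum point, let $C_0>0$ be a Lipschitz constant of $(E\phi)^D$, and put $R=\gamma\delta/(16C_0)$.

Choose $0\le\chi\in C_c^\infty(\Omega\cap B_R(x_*))$ with

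$$\int_\Omega\chi=1,\qquad\|\chi\|_{L^2}+R\|\nabla\chi\|_{L^2}\le CR^{-d/2}.$$

This is possible because $\Omega\cap B_R(x_*)$ contains a ball of radius $cR$. The trace free field $\zeta=\chi\,(E\phi)^D(x_*)/\gamma$ satisfies

$$|(\zeta,\tau)_S|\le\gamma\quad\text{for }\tau\in K(\Omega),\qquad(\zeta,E\phi)_S\ge\gamma-C_0R.\tag{5.4}$$

Define

$$\Theta(w)=\tfrac12\big(\zeta,E\operatorname{Re}(w-e^{-i\pi\Lambda/\omega}w)\big)_S.$$

Then $\Theta(\phi)=(\zeta,E\phi)_S$. For $y=(r,w)$ we have $2\Theta(w)=(\zeta,By)_S-(\zeta,B\mathcal U(\pi/\omega)y)_S$. Hence (5.4) gives

$$0\le\gamma-(\zeta,By)_S\le2\big(\gamma-\Theta(w)\big)\qquad\text{for }y\in\mathcal K_\infty.\tag{5.5}$$

With $\beta=\delta R^{1+d/2}$, we choose

$$f(t)=\delta\omega^2\sin(t)\,\phi,\qquad a=\frac\beta2\big(I-e^{i\pi\Lambda/\omega}\big)\operatorname{div}\mathbb C\zeta,\qquad b_k=P_ka.$$

These controls obey the stated bound, and $Lf=\delta\sin(t)\phi$. Since $E^*\zeta=-L\operatorname{div}\mathbb C\zeta$, (5.1) gives $-(\mathcal Mb,\hat w)_{\mathcal V}=\beta\Theta(\hat w)$ for all $\hat w\in\mathcal V$.

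*Step 2: two energy estimates.* Integrals now extend over one period. By (2.3),

$$(\dot z_*,\dot r_*)_S+\beta\Theta(\dot w_*)-\|\dot w_*\|^2=0.$$

We integrate and use periodicity and $\operatorname{tr}\dot z_*=0$. This gives

$$\int\|\dot w_*\|^2+(Q\dot z_*,\dot z_*)_S=\int(\dot z_*,EL\dot f)_S\le\gamma\delta\mathcal D,\tag{5.6}$$

which proves the second estimate of the lemma.

Next, we test (3.10) with $(0,\phi)$ and integrate. By periodicity,

$$\beta\int\big(\Theta(\phi)-\Theta(w_*)\big)\le\int(\dot z_*,r_*)_S=\int(\dot z_*,ELf)_S\le\gamma\delta\mathcal D.$$

By (5.4) and (5.5), the nonnegative function $e=\gamma-(\zeta,By_*)_S$ therefore satisfies

$$\int e\le4\pi C_0R+2\gamma\delta\mathcal D/\beta.\tag{5.7}$$

*Step 3: the lower bound.* We have $By_*=\delta\sin(t)E\phi-Qz_*+E\operatorname{Re}w_*$. Multiplying $e$ by $\sin t$ and integrating by parts gives

$$\pi\delta(\zeta,E\phi)_S=-\int e\sin t+\int\cos t\,\big(\zeta,Q\dot z_*-E\operatorname{Re}\dot w_*\big)_S .$$

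From (5.4), (5.6) and (5.7), we obtain

$$\pi\delta(\gamma-C_0R)\le4\pi C_0R+2\gamma R^{-1-d/2}\mathcal D+CR^{-d/2}\sqrt{\delta\mathcal D}.$$

For $\delta\le1$, the left side is at least $\frac{15}{16}\pi\gamma\delta$, and the first term on the right equals $\frac14\pi\gamma\delta$. One of the other two terms is therefore at least $c\delta$. This means that $\mathcal D\ge c\delta^{2+d/2}$ or $\mathcal D\ge c\delta^{1+d}$. Since $d\le3$, both imply $\mathcal D\ge c\delta^4$. ∎

*Proof of Theorem 5.1.* Fix a small $\delta$ and the controls of Lemma 5.3. Let $z$ be the plastic strain of the solution of (3.9) with $y(0)=0$. Write $I_n=[t_n,t_{n+1}]$ with $t_n=2\pi n$, and $\Delta_n=z(t_{n+1})-z(t_n)$. By Lemmas 5.2 and 5.3, there is $m=m(\delta)\ge1$ such that for all $n\ge m$

$$\int_{I_n}\|\dot z\|_{L^1}-\|\Delta_n\|_{L^1}\ge\frac{\mathcal D}2,\qquad\int_{I_n}\|\dot z\|_{L^1}\le2\mathcal D,\qquad\int_{I_n}\|\dot z\|_S\le C\sqrt{\delta\mathcal D}.\tag{5.8}$$

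*Step 1: quasi-static cost of one cycle.* Let $n\ge m$, and suppose that $z$ solves (3.2) on $I_n$ for some load $\hat f$. Put $\hat q=EL\hat f-Qz$. By (2.1),

$$\gamma\int_{I_n}\|\dot z\|_{L^1}\le\int_{I_n}(\dot z,\hat q)_S=(\Delta_n,\hat q(t_n))_S-\tfrac12(Q\Delta_n,\Delta_n)_S+\int_{I_n}\big(\dot z,EL(\hat f-\hat f(t_n))\big)_S .$$

The first term on the right is at most $\gamma\|\Delta_n\|_{L^1}$, because $\Delta_n$ is trace free. For the last term we use (5.2) and $\|\dot z\|_{L^{6/5}}\le\|\dot z\|_{L^1}^{2/3}\|\dot z\|_S^{1/3}$. With Hölder's inequality in time and (5.8), this yields

$$\frac{\gamma\mathcal D}2\le C\,\mathcal D^{2/3}(\delta\mathcal D)^{1/6}\int_{I_n}\|\dot{\hat f}\|_H .$$

Since $\mathcal D\ge c\delta^4$, we conclude that

$$\int_{I_n}\|\dot{\hat f}\|_H\ge c\,(\mathcal D/\delta)^{1/6}\ge c\sqrt\delta.\tag{5.9}$$

*Step 2: the target.* Let $\lambda=4\pi m/T$ and $z_d(t)=z(\lambda t)$, so that $z_d$ runs through the first $2m$ cycles. Since $N_{\mathcal K_\infty}$ is cone valued, the controls $f(\lambda\,\cdot)\in\mathfrak X_c$ and $\lambda b$ produce $z_d$ exactly in (3.9). Hence

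$$j_0\le C\alpha\,\delta^2m^2\qquad\text{for all }\alpha>0.\tag{5.10}$$

Suppose that $\hat f\in\mathfrak X_c$ produces $z_d$ in (3.2). Both (3.2) and the variation of the load are invariant under rescaling time. Summing (5.9) over $n=m,\dots,2m-1$ gives

$$\|\hat f\|_{\mathfrak X_c}^2\ge\frac1T\Big(\int_0^T\|\dot{\hat f}\|_H\Big)^2\ge c\,\delta m^2.\tag{5.11}$$

*Step 3: small Tikhonov parameters.* Suppose that $j_{\rm qs}/\alpha$ has a finite limit $\ell$ along a sequence $\alpha_l\searrow0$. Choose quasi-static controls $\hat f_l$ that are optimal up to $o(\alpha_l)$. They are bounded, and their plastic strains $\hat z_l$ tend to $z_d$ in $L^2(S)$. Along a subsequence, $\hat f_l\rightharpoonup\hat f$ with $\frac12\|\hat f\|_{\mathfrak X_c}^2\le\ell$.

Let $\hat z$ be the quasi-static plastic strain for $\hat f$. Monotonicity of the normal cone gives

$$\tfrac12\big(Q(\hat z_l-\hat z),\hat z_l-\hat z\big)_S(t)\le\int_0^t\big(\dot{\hat z}_l-\dot{\hat z},EL(\hat f_l-\hat f)\big)_S .$$

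The right side tends to zero uniformly, since $\dot{\hat z}_l$ is bounded in $L^2(S)$ and $L\hat f_l\to L\hat f$ in $C(V)$. Thus $\hat z=z_d$, and (5.11) applies. We have shown

$$\liminf_{\alpha\searrow0}\ j_{\rm qs}/\alpha\ge c\,\delta m^2 .$$

Together with (5.10), this gives $\limsup_{\alpha\searrow0}j_0/j_{\rm qs}\le C\delta$. Choose $\delta$ with $C\delta<\kappa$ and apply Theorem 4.3. ∎

### 5.2 A Bar Pulled at One End

The last example shows a gap for a single boundary actuator and an objective that depends only on the final plastic strain. Let

$$\Omega=(0,1),\qquad\Gamma_D=\{0\},\qquad\mathbb C=1,\qquad K=[-\gamma,\gamma],\qquad T=1,\qquad z_0=0.$$

Take $X=Y=\mathbb R$, $|\cdot|_Y=0$ and $\langle\iota f,\varphi\rangle=f\varphi(1)$, with $f(T)$ free.

**Proposition 5.4 (Permanent deformation).** There is $z_d\ne0$ such that, for $\Psi=\frac12\|z(T)-z_d\|_S^2$ and all small $\alpha>0$, we have $j_{\rm qs}>0$ and $\lim_{\rho\searrow0}j_\rho\le\frac35j_{\rm qs}$.

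*Proof.* Here $\omega_k=(k-\frac12)\pi$, $ELf=f$ and $EP_1Lf=\frac4\pi f\cos(\pi x/2)$. Choose $a>0$ and $\beta=2a/\pi$ with $a^2+2\beta^2=\frac35\gamma^2$. Then

$$a+\frac{4\beta}\pi=\gamma\sqrt{\tfrac35\big(1+8/\pi^2\big)}>\gamma .$$

Use $f(t)=at$ and $b_1=-\beta$ in (3.9), with all other components of $b$ equal to zero.

Suppose that $z\equiv0$, so that $r=at$. Since $e^{-2i\Lambda}=-I$, the constraint gives $|E\operatorname{Re}e^{-is\Lambda}w(t)|\le\gamma-at$ for all $s$. For $t>0$ we may therefore test (3.10) with $(0,w\pm\varphi)$, where $\varphi$ is a small complex multiple of any eigenfunction. This yields $\dot w=-\mathcal Mb$. But then

$$By(1)=a+\frac{4\beta}\pi\cos(\pi x/2)$$

exceeds $\gamma$ near $x=0$, a contradiction.

Hence $z_d:=z(t_1)\ne0$ for some $t_1\le1$. Setting $\dot f=0$ and $b=0$ after $t_1$ freezes the state, so $j_0\le\frac35\cdot\frac\alpha2\gamma^2$.

In the quasi-static model, $\|f\|_{\mathfrak X_c}\le\gamma$ implies $|f|\le\gamma$ and thus $z\equiv0$. Therefore $j_{\rm qs}\ge\frac12\min\{\|z_d\|_S^2,\alpha\gamma^2\}$. Theorem 4.3 gives the claim for $\alpha\le\|z_d\|_S^2/\gamma^2$. ∎

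## References

[1] J.-B. Baillon and A. Haraux, Comportement à l'infini pour les équations d'évolution avec forcing périodique, *Arch. Rational Mech. Anal.* 67 (1977), 101–109.

[2] F. Blaha and B. Langenecker, Dehnung von Zink-Kristallen unter Ultraschalleinwirkung, *Naturwissenschaften* 42 (1955), 556.

[3] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[4] F. E. Browder, Fixed-point theorems for noncompact mappings in Hilbert space, *Proc. Nat. Acad. Sci. USA* 53 (1965), 1272–1276.

[5] G. Ceradini, Dynamic shakedown in elastic-plastic bodies, *J. Eng. Mech. Div. ASCE* 106 (1980), 481–499.

[6] C. M. Dafermos and M. Slemrod, Asymptotic behavior of nonlinear contraction semigroups, *J. Funct. Anal.* 13 (1973), 97–106.

[7] G. Dal Maso and R. Scala, Quasistatic evolution in perfect plasticity as limit of dynamic processes, *J. Dynam. Differential Equations* 26 (2014), 915–954.

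[8] P. Gidoni and F. Riva, A vanishing inertia analysis for finite dimensional rate-independent systems with nonautonomous dissipation, and an application to soft crawlers, arXiv:2007.09069.

[9] K. Gröger, Initial value problems for elastoplastic and elastoviscoplastic systems, in *Nonlinear Analysis, Function Spaces and Applications*, Teubner, 1979, 95–127.

[10] H. O. K. Kirchner, W. K. Kromp, F. B. Prinz and P. Trimmel, Plastic deformation under simultaneous cyclic and unidirectional loading at low and ultrasonic frequencies, *Mater. Sci. Eng.* 68 (1985), 197–206.

[11] G. Lazzaroni and L. Nardini, On the quasistatic limit of dynamic evolutions for a peeling test in dimension one, *J. Nonlinear Sci.* 28 (2018), 269–304.

[12] H. Meinlschmidt, C. Meyer and S. Walther, Optimal control of an abstract evolution variational inequality with application to homogenized plasticity, arXiv:1909.13722.

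[13] C. Meyer and S. Walther, Optimal control of perfect plasticity. Part I: Stress tracking, arXiv:2001.02969. Part II: Displacement tracking, arXiv:2003.09619.

[14] A. Mielke, A. Petrov and J. A. C. Martins, Convergence of solutions of kinetic variational inequalities in the rate-independent quasi-static limit, *J. Math. Anal. Appl.* 348 (2008), 1012–1020.

[15] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.* 73 (1967), 591–597.

[16] F. Riva, G. Scilla and F. Solombrino, Inertial Balanced Viscosity (IBV) solutions to infinite-dimensional rate-independent systems, arXiv:2306.12248.

[17] S. Schochet, Fast singular limits of hyperbolic PDEs, *J. Differential Equations* 114 (1994), 476–512.

[18] G. Wachsmuth, Optimal control of quasistatic plasticity with linear kinematic hardening. Part I, arXiv:1209.0889. Part II, *Z. Anal. Anwend.* 34 (2015), 391–418. Part III, *Z. Anal. Anwend.* 35 (2016), 81–118.

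[19] S. Walther, Optimal control of plasticity with inertia, *J. Nonsmooth Anal. Optim.* 2 (2021), 7156, arXiv:2102.02521.
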